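# An Adaptive Wavelet Method of Almost Linear Complexity for a Class of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-sided obstacle problems on the $n$-dimensional cube for coercive operators of order $2t$, which may be nonsymmetric and nonlocal. For a solution with best $N$-term rate $s$, the adaptive wavelet method of Rometsch and Urban has the work bound $O(\varepsilon^{-1.75/s})$. We give a deterministic method that reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ coefficients and $\varepsilon^{-1/s-o(1)}$ real arithmetic operations. Every $s>0$ is covered if $t\ge n/2$ or $(n-1)/2\le t\le 1$, in particular for second order operators and $n\le3$. For the other $t\le1$, a bounded range of $s$ is covered. If in addition $t\le n/2$, a randomized variant loses only a power of $\log(1/\varepsilon)$. We assume sufficiently smooth primal and dual wavelets, the usual routines for the residual, and a slight decay of the coefficients of the solution and the multiplier with the level. The rate $s$ and the constants in these assumptions must be known.

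## 1. Introduction

Obstacle problems describe contact in mechanics and the early exercise of American options. In the second case the operator is typically nonsymmetric, and in models with jumps it is nonlocal. Since solutions lose smoothness at the free boundary, one would like an adaptive method whose work is comparable to the size of a best $N$-term approximation. Such methods are known for operator equations [5, 6].

Rometsch and Urban [14] combined a projected Richardson iteration in wavelet coordinates with coarsening. Their Theorem 6.11 states that a solution with best $N$-term rate $s$ is approximated within $\varepsilon$ using $O(\varepsilon^{-1/s})$ coefficients and $O(\varepsilon^{-1.75/s})$ operations. The loss comes from the quadratic program that replaces the projection. Their analysis of the projection also requires $s<2t$, where $2t$ is the order of the operator.

Wavelet discretizations of variational inequalities are also studied in [11]. For adaptive finite elements, convergence is shown in [2, 10], and optimal rates in terms of degrees of freedom are shown in [3] for an affine obstacle. The discrete problems are a separate difficulty. Standard multigrid methods have mesh-dependent contraction factors [13], and the nearly linear time solver of [4] applies to graph Laplacians with nodal bounds. We know of no published almost linear work bound that covers arbitrarily high rates.

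In this paper we keep the outer iteration of [14] and replace the projection. For one-sided obstacles on the cube, we obtain the work bound
$$\varepsilon^{-1/s}\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$
It holds for every $s>0$ if $t\ge n/2$ or $(n-1)/2\le t\le1$, and for the range of $s$ in (A.3) below for the other $t\le1$. If moreover $t\le n/2$, a randomized variant needs $\varepsilon^{-1/s}\log^C(1/\varepsilon)$ operations. The benchmark is unrestricted best $N$-term approximation: the competing approximants need not be tree structured or respect the obstacle. We use neither symmetry, locality nor a maximum principle for the operator.

Our hypotheses are stronger than those of [14] in three further respects. The wavelets must be smoother. The coefficients of the solution and its multiplier must decay like $2^{-\gamma|\lambda|}$ for some $\gamma>0$. Finally, the parameters of the method depend on $s$ and on the constants in the assumptions.

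There are three main ingredients. First, the local polynomial approximations of a nonnegative, compressible function can be significantly negative on only few patches. Second, a local complementarity argument avoids the square root loss in Falk's estimate [9]. Third, overlapping B-splines can be unfolded into a forest, which yields a preconditioner for the constrained problem.

Sections 2 and 3 contain the problem and its wavelet formulation. Section 4 treats nonnegative functions. In Section 5 we analyze and solve a discrete problem on a fixed set of patches. Section 6 contains the adaptive method and the main result, Theorem 6.3. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on the constants in our assumptions, and $X\sim Y$ if this holds in both directions. Real arithmetic operations, square roots, comparisons and operations on indices have unit cost.

## 2. Variational Inequalities

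Let $\Omega=(0,1)^n$, $t>0$, and
$$V=\{v\in H^t(\mathbb R^n):\operatorname{supp}v\subset\bar\Omega\},\qquad \mathcal K=\{v\in V:v\ge0\}.$$
For $t=1$ we have $V=H_0^1(\Omega)$. Let $A:V\to V^*$ be linear, bounded and coercive, and let $f\in V^*$. By [12], there is a unique $u\in\mathcal K$ with $\langle Au-f,v-u\rangle\ge0$ for all $v\in\mathcal K$. In terms of the multiplier $\mu=Au-f$, this means
$$u\ge0,\qquad \langle\mu,v\rangle\ge0\quad(v\in\mathcal K),\qquad\langle\mu,u\rangle=0.\tag{2.1}$$
An obstacle $g\in V$ is treated by passing to $u-g$ and $f-Ag$, to which our assumptions then refer.

We set $\|v\|_{(j)}=\|v\|_V+2^{jt}\|v\|_{L_2}$. Suppose that $v\in V$ is supported in a box with sides $\sim2^{-j}$, on which $|\partial^\iota\phi|\le2^{j|\iota|}$ for $|\iota|\le\lceil t\rceil$. Then
$$\|\phi v\|_{(j)}\lesssim\|v\|_{(j)}.\tag{2.2}$$
This follows by dilation and extension of $\phi$, since $W_\infty^{\lceil t\rceil}$ functions are multipliers on $H^t$.

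## 3. Wavelet Formulation

Fix $s>0$, set $\tau=(s+\frac12)^{-1}$, and fix an integer $m\ge t+ns$.

### 3.1. Wavelets

Let $\beta=n/2-t$ and $b=\lfloor t+\frac12\rfloor$. For $x\in\Omega$, define
$$\varrho(x)=\prod_i\big(x_i(1-x_i)\big)^b,\qquad a(x,l)=2^{l\beta}\prod_i\big(\min\{x_i,1-x_i\}+2^{-l}\big)^{-b}.$$
The zero extension of $\varrho$ lies in $V$, because $t<b+\frac12$. A tilde denotes the corresponding dual object, with $\tilde\beta=n/2+t$, $\tilde b=0$ and $\tilde\varrho=1$. We assume the following.

**(B.1)** The functions $\psi_\lambda$ form a Riesz basis of $V$. The dual basis of $V^*$ consists of functions $\tilde\psi_\lambda$.

**(B.2)** Each index has a level $|\lambda|\in\mathbb N_0$. Both $\psi_\lambda$ and $\tilde\psi_\lambda$ are supported in a set $\sigma_\lambda$ of diameter $\lesssim2^{-|\lambda|}$. A cube of side $2^{-l}$ meets boundedly many $\sigma_\lambda$ of level $l$.

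**(B.3)** We have $\psi_\lambda/\varrho\in W_\infty^m(\Omega)$ and $|\partial^\iota(\psi_\lambda/\varrho)(x)|\lesssim2^{|\iota||\lambda|}a(x,|\lambda|)$ for $|\iota|\le m$. The same holds with tildes.

**(B.4)** The integral of $\psi_\lambda$ or $\tilde\psi_\lambda$ against a polynomial of bounded degree over a dyadic cube of level $j$ can be computed with a number of operations polynomial in $j+|\lambda|$.

The model examples are isotropic tensor products of biorthogonal spline wavelets with boundary conditions [7, 8], with sufficiently large primal and dual orders.

### 3.2. The problem in $\ell_2$

We identify elements of $V$ and $V^*$ with their coefficient sequences and write $\|\cdot\|$ for the $\ell_2$-norm. The duality pairing becomes the $\ell_2$ inner product. After multiplying $A$ and $f$ by a small constant, we have
$$\alpha:=\|I-A\|<1.$$
As usual, $\ell_\tau^w$ is the space of sequences with best $N$-term error $O(N^{-s})$, with a quasi-norm that dominates $\|\cdot\|$. We make three assumptions on the problem.

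**(A.1)** For some $\gamma>0$, we have $\|u\|_{\ell_\tau^w}+\|f\|\le C_0$ and $|u_\lambda|+|\mu_\lambda|\le C_02^{-\gamma|\lambda|}$.

**(A.2)** For finitely supported $v$ and $0<\eta\le C_0$, a routine $\mathbf{RES}[\eta,v]$ approximates $Av-f$ within $\eta$. Its output has $\lesssim\eta^{-1/s}(1+\|v\|_{\ell_\tau^w})^{1/s}$ entries. Its cost is bounded by this quantity plus $\#\operatorname{supp}v$, up to a logarithmic factor.

**(A.3)** Either $t\ge n/2$, or
$$t\le1\quad\text{and}\quad\big(\lceil n-2t\rceil-1\big)\big(s+\tfrac12\big)\le\tfrac n2+1-t.$$

Assumption (A.2) is what the routines **APPLY** and **RHS** of [5, 14] provide. For $t=1$, (A.3) is no restriction if $n\le3$, and it reads $s\le3/(2n-6)$ otherwise.

Applying **RES** to best approximations of $u$ shows that $\|\mu\|_{\ell_\tau^w}\lesssim1$. Let $z^l$ denote the part of a sequence $z$ on level $l$. Integrating the distribution function and using (A.1) gives
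$$\|u^l\|_{\ell_q}^q+\|\mu^l\|_{\ell_q}^q\lesssim(q-\tau)^{-1}2^{-\gamma(q-\tau)l},\qquad\tau<q\le2.\tag{3.1}$$

Fix a target accuracy $0<\varepsilon<1/10$ and let $J_0=\lceil C_1\log(1/\varepsilon)\rceil$. The large constant $C_1$ is chosen last, and the other constants do not depend on it. The method has a deterministic and a randomized variant:

- **(D)** $k=\lceil\sqrt{J_0\log J_0}\,\rceil$, $L=\lceil J_0/k\rceil$ and $E=\exp\sqrt{J_0\log J_0}$.
- **(R)** $k=1$ and $L=E=J_0$. This variant is used only if $t\le n/2$.

The finest level is $J=kL$. We write
$$X\preceq Y\quad\text{if}\quad X\le E^CY\ \text{ for a constant }C.$$
Thus $2^k\preceq1$ and $J\preceq1$. In variant (D), also $J^L\preceq1$.

Finally, set $p=\tau+1/J$ and
$$[z]_q=\Big(\sum_l\|z^l\|_{\ell_q}^{\bar q}\Big)^{1/\bar q},\qquad\bar q=\min\{q,1\}.$$
Then $[z]_2\le[z]_q$ for $q\le2$, and (3.1) implies
$$[u]_p+[\mu]_p\preceq1.\tag{3.2}$$

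### 3.3. Patches and local polynomials

Let $\varphi$ be the tensor product cardinal B-spline of order $m+1$. A *patch* $Q$ of level $j\in\{0,k,\dots,J\}$ is given by a function $\varphi_Q=\varphi(2^j\cdot-y)$, $y\in\mathbb Z^n$, for which $\omega_Q=\{x\in\Omega:\varphi_Q(x)>0\}$ is nonempty. Throughout, $j$ denotes the level of $Q$. We also use the larger open box
$$\omega_Q^*=\Omega\cap\big(\omega_Q+2^{-j}[-1,1]^n\big).$$

The $\varphi_Q$ of one level sum to $1$ on $\Omega$. For $j<J$, the refinement relation reads
$$\varphi_Q=\sum_{Q'}h_{QQ'}\varphi_{Q'}\ \text{ on }\Omega,\qquad h_{QQ'}\ge0,\qquad\sum_Qh_{QQ'}=1,\tag{3.3}$$
where $Q'$ has level $j+k$. If $h_{QQ'}>0$, we call $Q'$ a child of $Q$, and then $\omega_{Q'}\subset\omega_Q$. A patch has $\lesssim2^{kn}$ children and at most $(m+1)^n$ parents.

Let $\chi_Q$ be the number of coordinate directions in which $\omega_Q^*$ touches $\partial\Omega$. Put $\beta_Q=\beta+b\chi_Q$ and $a_Q=2^{j\beta}/\sup_{\omega_Q}\varrho$. On $\omega_Q^*$, the quantity $\min\{x_i,1-x_i\}$ is $\lesssim2^{-j}$ in the touching directions and $\ge2^{-j}$ in the others. Hence
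$$a(x,j)\sim a_Q,\qquad a(x,l)\lesssim2^{(l-j)\beta_Q}a_Q\qquad(x\in\omega_Q^*,\ l\ge0).\tag{3.4}$$

Let $\mathbb P$ be the space of polynomials of degree less than $m$. Let $z_{\le j}$ be the expansion of $z$ truncated after level $j$, and let $\pi_Qz\in\mathbb P$ minimize $\|z_{\le j}-\varrho\pi\|_{L_2(\omega_Q)}$. Write $\lambda\sim Q$ if $\sigma_\lambda$ meets $\omega_Q^*$. For $r\in\{0,1,m\}$, define
$$o_Q^{r,q}(z)=\big[(z_\lambda)_{\lambda\sim Q,\,|\lambda|>j}\big]_q+\sum_{\lambda\sim Q,\,|\lambda|\le j}2^{-(j-|\lambda|)(r+\beta_Q)}|z_\lambda|.$$
We abbreviate $o_Q^r=o_Q^{r,2}$ and $o_Q=o_Q^m$. These are seminorms. The dual objects $\tilde a_Q$, $\tilde\pi_Q$ and $\tilde o_Q^{r,q}$ are defined in the same way.

On the primal side we use the Hilbert norm $|\pi|_Q=2^{jt}\|\varrho\pi\|_{L_2(\omega_Q)}$ on $\mathbb P$, with dual norm $|\cdot|_{Q,*}$. Dilation and equivalence of norms on spaces of piecewise polynomials give
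$$|\pi|_Q\sim a_Q^{-1}\|\pi\|_{L_\infty(\omega_Q^*)},\qquad\|\varphi_Q\varrho\pi\|_{(j)}\lesssim|\pi|_Q.\tag{3.5}$$

**Lemma 3.1.** *Statements (i) and (ii) hold for both the primal and the dual system.*

*(i) On $\omega_Q^*$, for $|\iota|\le m$,*
$$|\pi_Qz|\lesssim a_Qo_Q^0(z),\qquad\operatorname{osc}\pi_Qz\lesssim a_Qo_Q^1(z),\qquad|\partial^\iota(z_{\le j}/\varrho-\pi_Qz)|\lesssim2^{j|\iota|}a_Qo_Q(z).$$

*(ii) If $Q'$ is a child of $Q$, then $|\pi_{Q'}z-\pi_Qz|\preceq a_{Q'}\big(o_Q(z)+o_{Q'}(z)\big)$ on $\omega_{Q'}^*$.*

*(iii) Let $v,w\in V$ and $\zeta\in V^*$, with $w$ supported in $\bar\omega_Q$. Then*
$$\|\varphi_Q(v-\varrho\pi_Qv)\|_{(j)}\lesssim o_Q(v),$$
$$|\langle\zeta,w\rangle|\lesssim\tilde o_Q^0(\zeta)\|w\|_{(j)},\qquad|\langle\zeta-\tilde\pi_Q\zeta,w\rangle|\lesssim\tilde o_Q(\zeta)\|w\|_{(j)}.$$

*Proof.* (i) The map $z_{\le j}/\varrho\mapsto\pi_Qz$ reproduces $\mathbb P$ and is uniformly bounded in $L_\infty(\omega_Q^*)$. Let $|\lambda|\le j$. By (B.3) and (3.4), the Taylor remainder of order $r$ of $\psi_\lambda/\varrho$ is $\lesssim2^{-(j-|\lambda|)(r+\beta_Q)}a_Q$ on $\omega_Q^*$. Each derivative, up to order $r$, costs a factor $2^j$. Sum over $\lambda$ for $r=0,1,m$, using Markov's inequality for the polynomial parts.

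(ii) Apply (i) to both patches. The wavelets on the $k$ intermediate levels are controlled by the first term of $o_Q(z)$, and $a(x,l)$ varies by a factor $2^{O(k)}$ over these levels.

(iii) The sum of the $v_\lambda\psi_\lambda$ with $\lambda\sim Q$ and $|\lambda|>j$ has $\|\cdot\|_{(j)}$-norm $\lesssim o_Q(v)$. This follows from (B.1), (B.2) and $\|\psi_\lambda\|_{L_2}\lesssim2^{-t|\lambda|}$. Multiply this sum by $\varphi_Q$ and use (2.2). For the remaining part, apply (2.2) to $\varphi_Q\varrho$ and the multiplier $v_{\le j}/\varrho-\pi_Qv$, using (i) and (3.5).

For the dual estimates, treat the levels above $j$ by (B.1). For the other levels, use (i) and $\tilde a_Q\|w\|_{L_1}\lesssim\|w\|_{(j)}$. ∎

**Lemma 3.2.** *Let $q\in[\tau,2]$. For either system,*
$$\sum_{Q:\ q(r+\beta_Q)\ge n-\chi_Q}o_Q^{r,q}(z)^q\preceq[z]_q^q.$$
*The sum includes:*

- *all patches if $r=m$;*
- *all patches if $q=2$, $r=1$ and $t\le1$;*
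- *all dual patches, and all primal patches with $\chi_Q\ge1$, if $q=2$ and $r=0$.*

*Proof.* Fix $j$ and $\chi_Q$. An index of level above $j$ is related to boundedly many patches of level $j$. The first term of $o_Q^{r,q}$ is therefore handled by the triangle inequality in $\ell_q$, or by subadditivity of its $q$-th power if $q<1$.

The second term has $O(J)$ summands. Each $\lambda$ occurs in it for $\lesssim2^{(j-|\lambda|)(n-\chi_Q)}$ patches, and the $q$-th power of the weight compensates for this number.

The special cases follow from $\tau(m+\beta)\ge n$, from $1+\beta\ge n/2$ for $t\le1$, and from $\tilde\beta>n/2$ and $2b+1>2t$. ∎

## 4. Local Approximation of Nonnegative Functions

This section applies to both systems. We write $z\ge0$ if $z$ is nonnegative as a distribution on $\Omega$. Our aim is to count the patches with a large *depth*
$$\Delta_Q(z)=a_Q^{-1}\max\Big\{0,-\inf_{\omega_Q}\pi_Qz\Big\}.$$

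### 4.1. Sublevel sets of polynomials

Call a set or a condition *tame* if it is given by a first-order formula over the reals of bounded length, with arbitrary real parameters. We use the following standard facts [1]. By the Tarski–Seidenberg theorem, such a formula is equivalent to a quantifier-free one of bounded length, so it can be decided in $O(1)$ operations. A tame set has boundedly many connected components, and its boundary is a tame null set.

Let $\mathcal N(X,h)$ be the least number of closed cubes of side $h$ that cover $X$, and let $\operatorname{pr}_I$ be the projection onto the coordinates in $I$. For bounded tame $X$, we have the following form of Vitushkin's inequality (cf. [16]):
$$\mathcal N(X,h)\lesssim1+\sum_{I\ne\emptyset}h^{-\#I}\,|\operatorname{pr}_IX|.\tag{4.1}$$
To see this, take a shifted grid of width $h$. For each closed cell meeting $X$, choose a face of least dimension that meets $X$, possibly the cell itself. Since $X$ misses its relative boundary, this face contains an entire component of the intersection of $X$ with its affine hull. The hull is obtained by fixing some coordinates $x_I$ at a grid point in $\operatorname{pr}_IX$, and each such intersection has boundedly many components. Averaging over the shift gives (4.1).

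Call a set *$(D,h)$-thick* if its projection onto some $D$ coordinates contains a cube of side $\eta_0h$. For $D=0$ this means that the set is nonempty. Given $\pi\in\mathbb P$, call $x\in\Omega$ *exceptional* if
$$\{x'\in\Omega:|x'-x|_\infty\le h,\ \pi(x')\le\pi(x)\}$$
is not $(D,h)$-thick. The next lemma fixes $\eta_0$.

**Lemma 4.1.** *There is $\eta_0\in(0,1)$, depending only on $n$ and $m$, such that the following holds for $1\le D\le n$, $\pi\in\mathbb P$ and $0<h\le H$. The set $X$ of exceptional points in a cube of side $H$ satisfies $\mathcal N(X,h)\lesssim(H/h)^{D-1}$.*

*Proof.* All constants in this proof are independent of $\eta_0$, which enters the formulas only as a parameter.

Suppose that a tame set $G\subset\mathbb R^D$ lies in a cube of side $h$ and contains no cube of side $\eta_0h$. Then $G$ lies within distance $\eta_0h$ of its boundary. By (4.1), the boundary is covered by $\lesssim\eta_0^{1-D}$ cubes of side $\eta_0h$. Hence $|G|\lesssim\eta_0h^D$.

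Let $F$ be a cube of side $h$ meeting $X$. Choose $x_i\in X\cap F$ such that $\pi(x_i)$ increases to $\sup_{X\cap F}\pi$, taking a maximizer if there is one. The sets $\{x\in F\cap\Omega:\pi(x)\le\pi(x_i)\}$ increase, cover $X\cap F$ and are not thick. Thus
$$|\operatorname{pr}_I(X\cap F)|\lesssim\eta_0h^{\#I}\qquad\text{whenever }\#I\ge D.$$
Sum this over a minimal covering of $X$. Since $X$ is tame, (4.1) gives
$$\mathcal N(X,h)\le C(H/h)^{D-1}+C\eta_0\,\mathcal N(X,h).$$
Choose $\eta_0\le1/(2C)$. ∎

### 4.2. Counting patches

Let $\Theta_Q^D(z)$ be the infimum of all $y>0$ for which
$$\Big\{x\in\omega_Q^*:\ \pi_Qz(x)\le\inf_{\omega_Q}\pi_Qz+a_Qy\Big\}\tag{4.2}$$
is $(D,2^{-j})$-thick. Then $\Theta_Q^0=0$ and $\Theta_Q^D(0)=0$. Adding a polynomial to $\pi_Qz$ changes $a_Q\Theta_Q^D$ by at most its oscillation on $\omega_Q^*$. Lemma 3.1(i) therefore gives
$$|\Theta_Q^D(z)-\Theta_Q^D(z')|\lesssim o_Q^1(z-z'),\qquad|\Delta_Q(z)-\Delta_Q(z')|\lesssim o_Q^0(z-z').\tag{4.3}$$

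**Lemma 4.2.** *Let $1\le D\le n$ and $\delta>0$. The number of patches with $D-1\le p(1+\beta_Q)$ and $\Theta_Q^D(z)>\delta$ is $\preceq\delta^{-p}[z]_p^p$.*

*Proof.* Choose one parent $Q^-$ for each patch of positive level, and set $\pi_{Q^-}z=0$ on level zero. Let
$$i_Q=a_Q^{-1}\|\pi_Qz-\pi_{Q^-}z\|_{L_\infty(\omega_Q^*)}.$$
Lemmas 3.1 and 3.2 give $\sum_Qi_Q^p\preceq[z]_p^p$.

It suffices to count patches with fixed $j$ and $\beta_Q$. The polynomial $\pi_Qz$ is the sum of the increments along the chosen ancestors of $Q$, including $Q$ itself. By Markov's inequality and (3.4), the increment at an ancestor $Q^\circ$ of level $l$ has oscillation
$$\lesssim a_Q2^{-(j-l)(1+\beta_Q)}i_{Q^\circ}\quad\text{on }\omega_Q^*.$$
Call $Q^\circ$ *significant* if $i_{Q^\circ}>2^{(j-l)(1+\beta_Q)}\delta'$, where $\delta'=\delta/(CJ)$. For large $C$, the other increments have total oscillation at most $a_Q\delta$.

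If $\Theta_Q^D(z)>\delta$, there must be a significant ancestor. Let $Q^\circ$ be the finest one. Then $\omega_Q$ contains an exceptional point of $\pi_{Q^\circ}z$ for $h=2^{-j}$. Otherwise all sets (4.2) formed with this polynomial would be thick, which would imply $\Theta_Q^D(z)\le\delta$.

By Lemma 4.1, the number of such $Q$ for a given $Q^\circ$ is
$$\lesssim2^{(j-l)(D-1)}\le2^{(j-l)p(1+\beta_Q)}\le(i_{Q^\circ}/\delta')^p.$$
Summing over $Q^\circ$ proves the claim. ∎

The next proof uses the familiar device of averaging with respect to a Frostman measure.

**Lemma 4.3.** *Let $z\ge0$, $q\in[\tau,2]$, $0\le D\le n$ and $q\beta_Q\le D$. Then*
$$\Delta_Q(z)\le\Theta_Q^D(z)+Co_Q^{m,q}(z).$$

*Proof.* By (4.2), it suffices to show that $\sup_G\pi_Qz\ge-Ca_Qo_Q^{m,q}(z)$ for every $(D,2^{-j})$-thick set $G\subset\omega_Q^*$.

Let $j'>j$. By thickness, there are $\gtrsim2^{(j'-j)D}$ half-open dyadic cubes of level $j'$ that meet $G$ and have distinct projections onto some fixed $D$ coordinates. Let $\mathcal F$ be the family of their interiors, which lie in $\omega_Q^*$. A set $\sigma_\lambda$ of level $l>j$ meets a fraction $\lesssim2^{-(\min\{l,j'\}-j)D}$ of $\mathcal F$.

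For $F\in\mathcal F$, let $\phi_F\ge0$ be a fixed smooth bump rescaled into $F$ and normalized by $\int\varrho\phi_F=1$. For $j<l\le j'$, put
$$Z_l(F)=2^{(l-j)\beta_Q}\big\|(z_\lambda)_{|\lambda|=l,\ \sigma_\lambda\cap F\ne\emptyset}\big\|_{\ell_q}.$$
Define $Z_\infty(F)$ likewise, using all levels above $j'$ and the factor $2^{(j'-j)\beta_Q}$. Then
$$0\le\langle z,\phi_F\rangle\le\sup_F\pi_Qz+Ca_Q\Big(o_Q(z)+\sum_{j<l\le j'}Z_l(F)+Z_\infty(F)\Big).\tag{4.4}$$
Indeed, the levels up to $j$ are covered by Lemma 3.1(i), and those up to $j'$ by (B.3) and (3.4). For the higher levels, we distinguish the two systems.

- In the primal case, the relevant part of $z$ has $L_2$-norm at most $C2^{-j't}$ times its $\ell_2$-norm, and $\|\phi_F\|_{L_2}\lesssim2^{j't}a(x,j')$ for $x\in F$.
- In the dual case, we use (B.1) and $\|\phi_F\|_V\lesssim2^{j'\tilde\beta}$.

Since $q\beta_Q\le D$, the mean of $Z_l^q$ over $\mathcal F$ is $\lesssim\sum_{\lambda\sim Q,\,|\lambda|=l}|z_\lambda|^q$. The same holds for $Z_\infty$ with $|\lambda|>j'$. By the triangle inequality, or its $q$-th power version, some $F$ therefore makes the bracket in (4.4) at most $Co_Q^{m,q}(z)$. Finally, $\sup_F\pi_Qz\le\sup_G\pi_Qz+o(1)$ as $j'\to\infty$. ∎

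**Proposition 4.4.** *If $z\ge0$ and $\delta>0$, then $\#\{Q:\Delta_Q(z)>\delta\}\preceq\delta^{-p}[z]_p^p$.*

*Proof.* If $p\beta_Q\ge n$, use $\Delta_Q\lesssim o_Q^{0,p}$ and Lemma 3.2. Otherwise, take $D=\max\{0,\lceil p\beta_Q\rceil\}$ and combine Lemma 4.3 for $q=p$ with Lemmas 4.2 and 3.2. ∎

## 5. Methods for Fixed Sets of Patches

Let $v^0$ and $\nu$ be approximations of $u$ and $\mu$, supported on levels at most $J$. They need not be nonnegative. Let $T$ be any set of patches of levels below $J$.

A *path* is a sequence $P=(Q_0,\dots,Q_i)$ in which $Q_0$ has level zero, each patch is a child of its predecessor, and $Q_0,\dots,Q_{i-1}\in T$. Its weight $c_P\in(0,1]$ is the product of the coefficients (3.3) along it. The paths form a forest under extension, which we denote by $P\subseteq P'$. The set $\mathcal L$ of leaves consists of the paths whose end patch is not in $T$. Apart from $c_P$, objects of Sections 3 and 4 with a subscript $P$ refer to the end patch.

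In variant (R) we discard the inner paths and merge leaves with the same end patch, adding their weights. The merged weights are at most $1$ by (3.3), and they are computed level by level. In both variants,
$$\sum_{P\in\mathcal L}c_P\varphi_P=1\quad\text{on }\Omega.\tag{5.1}$$
Each patch occurs as an end patch $\preceq1$ times, since $(m+1)^{nL}\preceq1$ in variant (D). The total number of retained paths is thus $\preceq1+\#T$.

Let $\mathcal C_P=\{\pi\in\mathbb P:\pi\ge0\text{ on }\omega_P\}$, and let $\mathcal C_P^*$ be its dual cone. Our unknown is a family $d=(d_P)_{P\in\mathcal L}$ of functionals on $\mathbb P$, representing a correction of $\nu$. Set
$$Bv=(\pi_Pv)_{P\in\mathcal L},\qquad Y=\big\{d:\ d_P+c_P\langle\nu,\varphi_P\varrho\,\cdot\,\rangle\in\mathcal C_P^*\text{ for all }P\in\mathcal L\big\}.$$
We use the Hilbert norm
$$|||d|||^2=\sum_{\text{paths }P}\Big|\sum_{P'\in\mathcal L,\ P'\supseteq P}d_{P'}\Big|_{P,*}^2\ \text{ in (D)},\qquad|||d|||^2=\sum_{P\in\mathcal L}|d_P|_{P,*}^2\ \text{ in (R)}.$$
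In both cases, $\sum_{P\in\mathcal L}|d_P|_{P,*}^2\le|||d|||^2$. For $0<\vartheta\le1$, the discrete problem is
$$\min_{d\in Y}\Phi(d),\qquad\Phi(d)=\tfrac12\|v^0+B^*d\|^2+\tfrac\vartheta2|||d|||^2.\tag{5.2}$$
Its minimizer $d$ defines the new approximation $v=v^0+B^*d$.

### 5.1. Convergence analysis

**Lemma 5.1.** *Let $d\in Y$ and $P\in\mathcal L$. Put*
$$\eta=|d_P|_{P,*}+\tilde\Delta_P(\nu)+\tilde o_P(\nu),\qquad W=\Delta_P(u)+o_P(u).$$
*Then $-d_P(\pi_Pu)-c_P\langle\nu,\varphi_Pu\rangle\lesssim\eta W$.*

*Proof.* The polynomials
$$\pi=\pi_Pu+a_P\Delta_P(u),\qquad\tilde\pi=\tilde\pi_P\nu+\tilde a_P\tilde\Delta_P(\nu)$$
are nonnegative on $\omega_P$. Set
$$y=d_P+c_P\langle\nu,\varphi_P\varrho\,\cdot\,\rangle,\qquad d'=y-c_P\langle\tilde\pi,\varphi_P\varrho\,\cdot\,\rangle,\qquad w=\varphi_P(u-\varrho\pi).$$
Lemma 3.1(iii) and (3.5) give $|d'|_{P,*}\lesssim\eta$ and $\|w\|_{(j)}\lesssim W$. The quantity to be estimated equals
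$$-d'(\pi_Pu)-c_P\langle\tilde\pi,\varphi_Pu\rangle-c_P\langle\nu-\tilde\pi,\varphi_P(u-\varrho\pi_Pu)\rangle.$$
Up to an error $O(\eta W)$, this is
$$\begin{aligned}X&=-d'(\pi)-c_P\langle\tilde\pi,\varphi_Pu\rangle\\&=-y(\pi)-c_P\langle\tilde\pi,w\rangle\\&=-d'(\pi)-c_P\langle\tilde\pi,w\rangle-c_P\int\varphi_P\varrho\pi\tilde\pi.\end{aligned}$$

Let $U=|\pi|_P$ and $\tilde U=c_P\tilde a_P^{-1}\|\tilde\pi\|_{L_\infty(\omega_P)}$. The polynomial $\varrho\pi\tilde\pi$ is nonnegative on $\omega_P$, so its $\varphi_P$-weighted mean is comparable to its supremum. For polynomials of bounded degree on a box, the supremum norm of a product is comparable to the product of the supremum norms. Since $|\omega_P|\,a_P\tilde a_P\sup_{\omega_P}\varrho\sim1$, we obtain
$$c_P\int\varphi_P\varrho\pi\tilde\pi\ge c_0U\tilde U$$
with a constant $c_0>0$.

Using $u\ge0$ and $y(\pi)\ge0$, the three expressions for $X$ give
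$$X\le C\eta U,\qquad X\le C\tilde UW,\qquad X\le C\eta U+C\tilde UW-c_0U\tilde U.$$
If $U\le2CW/c_0$, use the first bound. If $\tilde U\le2C\eta/c_0$, use the second. Otherwise the third gives $X\le0$. ∎

**Proposition 5.2.** *Let $\xi=(v^0-u)-(\nu-\mu)$ and $e_Q=\tilde o_Q^0(\mu-\nu)$. The solution of (5.2) satisfies*
$$\begin{aligned}\|v-u\|^2-\|\xi\|^2+\vartheta|||d|||^2\preceq{}&\vartheta\sum_Qe_Q^2+\sum_{P\in\mathcal L}e_P\,o_P(v)\\&+\sum_{P\in\mathcal L}\big(|d_P|_{P,*}+\tilde\Delta_P(\nu)+\tilde o_P(\nu)\big)\big(\Delta_P(u)+o_P(u)\big).\end{aligned}$$

*Proof.* Let $d_P^*=c_P\langle\mu-\nu,\varphi_P\varrho\,\cdot\,\rangle$. By (2.1), $d^*\in Y$. In variant (D), by (3.3), the sum of the $d_{P'}^*$ over the leaves extending any path $P$ is given by the same formula. Lemma 3.1(iii) and (3.5) thus give $|||d^*|||^2\preceq\sum_Qe_Q^2$ in both variants.

Testing the optimality condition for (5.2) with $d^*$ yields
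$$\langle d,Bv\rangle+\tfrac\vartheta2|||d|||^2\le\langle d^*,Bv\rangle+\tfrac\vartheta2|||d^*|||^2.$$
Moreover, since $\langle\mu,u\rangle=0$,
$$\begin{aligned}\tfrac12\|v-u\|^2-\tfrac12\|\xi\|^2&\le\langle v-u-\xi,v-u\rangle=\langle B^*d+\nu-\mu,v-u\rangle\\&=\langle d,Bv\rangle-\langle\mu-\nu,v\rangle-\langle d,Bu\rangle-\langle\nu,u\rangle.\end{aligned}$$
We add these inequalities. By (5.1) and Lemma 3.1(iii),
$$\langle d^*,Bv\rangle-\langle\mu-\nu,v\rangle=-\sum_{P\in\mathcal L}c_P\langle\mu-\nu,\varphi_P(v-\varrho\pi_Pv)\rangle\lesssim\sum_{P\in\mathcal L}e_P\,o_P(v).$$
Again by (5.1), $-\langle d,Bu\rangle-\langle\nu,u\rangle$ is the sum of the terms estimated in Lemma 5.1. ∎

### 5.2. Preconditioning and solution of the discrete problem

A patch is related to $O(J)$ indices of the same or lower level. An index is related to $O(J)$ patches of lower level. By (B.4), using sorted lists, the polynomials $\pi_Qz$, the numbers $o_Q(z)$, their dual counterparts and the moments in $Y$ can therefore be computed with $\preceq1$ operations per patch and per input coefficient. The same holds for applications of $B$ and $B^*$.

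In variant (D) we precondition by a forest and eliminate variables through convex value functions. This idea is used for graph Laplacians in [4]; the forest and the elimination here are different. In variant (R) we use stochastic dual coordinate ascent with its standard analysis [15].

**Proposition 5.3.** *Let $\|v^0\|+\|\nu\|\lesssim1$ and $\vartheta^{-1}\preceq1$. For any fixed $C$, the minimizer of (5.2) can be computed within $2^{-CJ}$ using*
$$\preceq1+\#T+\#\operatorname{supp}v^0+\#\operatorname{supp}\nu$$
*operations. In variant (R), where $t\le n/2$, the failure probability is at most $2^{-CJ}$.*

*Proof.* We represent $\mathbb P$ in the monomial basis. All norms involved are equivalent to coordinate norms up to factors $2^{O(J)}$. The feasible point $d_P=-c_P\langle\nu,\varphi_P\varrho\,\cdot\,\rangle$ has $\Phi\le2^{O(J)}$, so the minimizer also has norm at most $2^{O(J)}$.

*Variant (D), Step 1: the iteration.* Let $P^-$ be the predecessor of $P$, with $\pi_{P^-}=0$ for roots. Telescoping gives
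$$\langle d,Bz\rangle=\sum_P\Big(\sum_{P'\in\mathcal L,\ P'\supseteq P}d_{P'}\Big)(\pi_Pz-\pi_{P^-}z).$$
We may assume that $z$ has levels at most $J$, so that $[z]_2\preceq\|z\|$. By Lemmas 3.1 and 3.2, it follows that $\|B^*d\|^2\le\Gamma|||d|||^2$ with $1\le\Gamma\preceq1$. Consider the proximal gradient step
$$d\mapsto\operatorname*{arg\,min}_{d'\in Y}\Big\{\langle d',B(v^0+B^*d)\rangle+\tfrac\Gamma2|||d'-d|||^2+\tfrac\vartheta2|||d'|||^2\Big\}.$$
It contracts in $|||\cdot|||$ by the factor $(1+\vartheta/\Gamma)^{-1}$, and its fixed point solves (5.2). Thus $O(J\Gamma/\vartheta)\preceq1$ steps suffice, each performed with error $2^{-C'J}$ for a large constant $C'$.

*Step 2: a problem on the forest.* After translating $Y$ and completing the square, a step has the form
$$\min\Big\{\tfrac12|||y-y^0|||^2+\sum_{P\in\mathcal L}y_P(\pi_P^0):\ y_P\in\mathcal C_P^*\Big\},$$
with given functionals $y_P^0$ and polynomials $\pi_P^0$.

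For a family $x=(x_P)$ of polynomials indexed by all paths, put $\|x\|^2=\sum_P|x_P|_P^2$, and $(Sx)_P=\sum_{P'\subseteq P}x_{P'}$ for $P\in\mathcal L$. Then $|||y|||=\|S^*y\|$. Optimality of $y$ means that $SS^*(y-y^0)+\pi^0$ lies in $\prod_P\mathcal C_P$ and is annihilated by $y$. Hence $x=S^*(y-y^0)$ satisfies the sufficient optimality conditions, with multiplier $y$, for
$$\min\Big\{\tfrac12\|x\|^2+\sum_{P\in\mathcal L}y_P^0\big((Sx)_P\big):\ (Sx)_P+\pi_P^0\in\mathcal C_P\Big\}.\tag{5.3}$$
We recover $y$ from the leaf components by $y_P=y_P^0+(x_P,\cdot)_P$.

Minimizing over a leaf variable gives the finite convex function
$$F_P(\pi)=\min\big\{\tfrac12|x_P|_P^2+y_P^0(\pi+x_P):\ \pi+x_P+\pi_P^0\in\mathcal C_P\big\}$$
of the sum $\pi$ of the preceding variables. The minimizer is obtained by projection onto $\mathcal C_P$, so it is Lipschitz in $\pi$. Comparing $F_P(\pi)$, or a coordinate of the minimizer, with a given number is a tame condition. Bisection therefore computes these quantities to accuracy $2^{-O(J)}$ in $O(J)$ operations.

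*Step 3: nested search.* What remains of (5.3) is a strongly convex function of the inner variables. Its minimizer lies in a coordinate box of size $2^{O(J)}$, on which all its terms have Lipschitz constants $2^{O(J)}$.

We minimize over one scalar coordinate at a time by ternary search, starting at the roots. Each function value required by a search is a minimum over the remaining coordinates and is computed recursively, together with a nearly minimizing point. Partial minimization over a box preserves convexity and the Lipschitz bounds. Once $x_P$ and all preceding variables are fixed, the problem splits into independent problems for the children of $P$.

Suppose that a search receives values with errors in $[0,\epsilon_0]$. It discards the outer third adjacent to the larger computed value. By convexity, this raises the minimum by at most $\epsilon_0$. After $n_0$ steps and a final evaluation, its error is at most
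$$(n_0+1)\epsilon_0+2^{O(J)}(2/3)^{n_0}.$$
Errors add over independent subproblems, there are $2^{O(J)}$ paths, and the recursion has depth at most $L\dim\mathbb P$. If the leaves are evaluated within $(2/3)^{n_0}$, the total error in value is therefore at most
$$2^{O(J)}(n_0+1)^{L\dim\mathbb P}(2/3)^{n_0}.$$
Take $n_0$ to be a large multiple of $J$. Strong convexity then gives $x$, and hence $y$, to the required accuracy. Each leaf is visited at most $(2n_0+1)^{L\dim\mathbb P}\preceq1$ times, which proves the work bound.

*Variant (R).* Now $\beta_Q\ge0$, so Lemma 3.1(i), applied to $z_{\le j}$, gives $|\pi_Qz|_Q\preceq\|z\|$. Hence there is $1\le\Gamma\preceq1$ such that $\|B^*d\|^2\le\Gamma|||d|||^2$ whenever $d$ has a single nonzero component.

Start at the feasible point above. In each step, choose $P\in\mathcal L$ uniformly at random and minimize $\Phi$ over $d_P$. Let $\hat d$ be the minimizer of (5.2), let $z_P$ be the $P$-component of $\hat d-d$ extended by zero, and set $\sigma=\vartheta/(\vartheta+\Gamma)$. Each $d+\sigma z_P$ is feasible, and strong convexity gives
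$$\sum_P\big(\Phi(d+\sigma z_P)-\Phi(d)\big)\le\sigma\Big(\Phi'(d)(\hat d-d)+\tfrac\vartheta2|||\hat d-d|||^2\Big)\le\sigma\big(\Phi(\hat d)-\Phi(d)\big).$$
The expected gap thus contracts by the factor $1-\sigma/\#\mathcal L$ in each step.

A step reads and updates $O(J)$ entries of $v^0+B^*d$. Its minimizer is approximated by bisection, as in Step 2. Feasibility is restored by adding a small multiple of $\pi\mapsto\int_{\omega_P}\pi$, which is an interior point of $\mathcal C_P^*$. With $\preceq1$ operations, the resulting error in $\Phi$ is at most $2^{-C'J}$. After $O(J\#\mathcal L/\sigma)$ steps, Markov's inequality and strong convexity give the claim. ∎

## 6. Adaptive Methods

### 6.1. Adaptive projection

Let $\varepsilon\lesssim R\le C_0$, and set $N=R^{-1/s}$ and $\delta=RN^{-1/2}$. Then $\delta^{-\tau}=N$ and $\delta^{-p}\sim N$. In this subsection we assume that $v^0$ and $\nu$ have levels at most $J/2$, and that
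$$\|v^0-u\|+\|\nu-\mu\|\le3R,\qquad\#\operatorname{supp}v^0+\#\operatorname{supp}\nu\preceq N.\tag{6.1}$$
The exact $\ell_2$-projection of $v^0-\nu$ onto $\mathcal K$ lies within $\|\xi\|$ of $u$, where $\xi$ is as in Proposition 5.2. This is the only property of the projection that we reproduce.

With $D_0=\max\{0,\lceil n-2t\rceil\}$, define the indicator
$$g_Q(z,\zeta)=o_Q(z)+\tilde o_Q(\zeta)+\tilde\Delta_Q(\zeta)+\begin{cases}\Delta_Q(z),&\chi_Q\ge1,\\\Theta_Q^{D_0}(z),&\chi_Q=0.\end{cases}$$
Let $g_Q=g_Q(v^0,\nu)$, and let $T_1$ be the set of patches of level below $J$ with $g_Q>\delta$. Given the local polynomials and seminorms, membership in $T_1$ is a tame condition. It is tested only when a path reaches the patch.

For the analysis, put $W_Q=g_Q(u,\mu)+e_Q$. Fix $q<2$ with $q>\max\{1,\tau,n/\tilde\beta\}$. For large $C_1$ we have $p\le q$.

**Lemma 6.1.** *Assume (A.1)–(A.3) and (6.1). There is a constant $\gamma'>0$ such that, for large $C_1$:*

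1. *$\Delta_Q(u)+o_Q(u)\lesssim W_Q$ for all $Q$.*
2. *$W_Q\le2^{-\gamma'J}\delta$ on level $J$.*
3. *$\#T_1\preceq N$ and $\sum_{Q\notin T_1}(g_Q^2+W_Q^2)\preceq R^2$.*
4. *For $0<\kappa\le1$, we have $\#\{W_Q>\kappa\delta\}\preceq N\kappa^{-q}$ and $\sum_{W_Q\le\kappa\delta}W_Q^2\preceq\kappa^{2-q}R^2$.*

*Proof.* (1) This is immediate if $\chi_Q\ge1$. Otherwise apply Lemma 4.3 with exponent $2$, noting that $2\beta\le D_0$.

(2) By (4.3), each nonzero summand of $W_Q$ is bounded by seminorms $o_Q^r$ or $\tilde o_Q^r$ of $u$, $\mu$ or $\nu$ with $r+\beta_Q>0$. For the boundary patches, this uses $\beta+b>(n-1)/2$. By (A.1), (3.1) and the restriction on the levels of $\nu$, we obtain $W_Q\lesssim2^{-2\gamma'J}$ on level $J$ for some $\gamma'>0$. Since $\delta\gtrsim\varepsilon^{1+1/(2s)}$, the claim follows for large $C_1$.

(3) Write $g_Q^*=g_Q(u,\mu)$. If $D_0\ge1$, then (A.3) gives $t\le1$ and $D_0-1\le\tau(1+\beta)$. Thus (3.2), Lemmas 3.2 and 4.2, and Proposition 4.4 yield
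$$\#\{g_Q^*>y\}\preceq y^{-p}\qquad(y>0).\tag{6.2}$$
By (6.1) and (3.1), $[u-v^0]_2+[\mu-\nu]_2\preceq R$. Hence (4.3) and the special cases of Lemma 3.2 give
$$\sum_Q\big(|g_Q-g_Q^*|^2+e_Q^2\big)\preceq R^2.\tag{6.3}$$
Consequently, $\#T_1\preceq\delta^{-p}+R^2\delta^{-2}\sim N$.

By (6.2), the patches with $g_Q^*\le2\delta$ contribute $\preceq\delta^{2-p}\sim R^2$ to $\sum(g_Q^*)^2$. Any other patch outside $T_1$ has level below $J$ by (2). It therefore has $g_Q\le\delta$, and so $g_Q^*\le2|g_Q-g_Q^*|$. Now (6.3) proves (3).

(4) Hölder's inequality gives
$$\|\nu\|_{\ell_p}\lesssim\|\mu\|_{\ell_p}+(\#\operatorname{supp}\nu)^s\|\nu-\mu\|\preceq1.$$
Thus $[\mu-\nu]_p\preceq N^{1/p}\delta$, while $[\mu-\nu]_2\preceq N^{1/2}\delta$. Interpolating by Hölder's inequality gives $[\mu-\nu]_q\preceq N^{1/q}\delta$. Since $q\tilde\beta\ge n$, Lemma 3.2 yields $\sum_Qe_Q^q\preceq N\delta^q$. Together with (6.2), this proves the first bound. The second follows by summing over dyadic ranges of $W_Q$. ∎

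**Algorithm 6.1.** $\mathbf{PROJECT}[R,v^0,\nu]\to\bar v$, with parameters $\vartheta,\kappa\in(0,1]$ and $M\in\mathbb N$.

1. Set $T=T_1$.
2. For $i=1,\dots,M$:
   - Solve (5.2) for $T$ by Proposition 5.3, obtaining $d^i$ and $v^i$.
   - For each end patch $Q$ of a leaf, compute
   $$\eta_Q^i=g_Q+o_Q(v^i-v^0)+\max_{P\in\mathcal L\text{ ending at }Q}|d_P^i|_{P,*}.$$
   - Add to $T$ the set $\mathcal M_i$ of those $Q$ that have level below $J$ and $\eta_Q^i>\kappa^2\delta$.
3. Return $\bar v=M^{-1}\sum_iv^i$.

**Proposition 6.2.** *Assume (A.1)–(A.3) and (6.1), and fix $\theta>0$. There are parameters with $\vartheta^{-1},\kappa^{-1},M\preceq1$ such that, for large $C_1$,*
$$\|\bar v-u\|\le\|\xi\|+\theta R.$$
*The support size of $\bar v$ and the number of operations are $\preceq N$. In variant (R), this holds whenever all solves succeed.*

*Proof.* Let $d^i$, $v^i$ and $\eta^i$ denote the exact quantities for the set $T$ used in round $i$. By Proposition 5.3 and bisection, we can compute $v^i$ within $\theta R/2$ and each $\eta_Q^i$ within $\kappa^2\delta/2$. Until the parameters are chosen, all hidden factors are independent of them.

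The end patches of leaves lie outside $T_1$. Proposition 5.2, Lemma 6.1(1) and (6.3) give
$$\|v^i-u\|^2-\|\xi\|^2+\vartheta|||d^i|||^2\preceq\vartheta R^2+\sum_Q\eta_Q^iW_Q,\tag{6.4}$$
where the sum runs over these end patches.

Put $Z=\|v^i-u\|+|||d^i|||$. Lemmas 3.2 and 6.1(3) imply $\|\eta^i\|\preceq R+Z$. Since $\|\xi\|\le3R$, (6.4) gives $\vartheta Z^2\preceq R^2+RZ$. Hence
$$\|\eta^i\|\preceq R/\vartheta.\tag{6.5}$$

We split the sum in (6.4) into three parts.

*Patches with $W_Q\le\kappa\delta$.* By (6.5) and Lemma 6.1(4), they contribute $\preceq\vartheta^{-1}\kappa^{1-q/2}R^2$. By Lemma 6.1(2), they include all patches of level $J$, provided that $\kappa\ge2^{-\gamma'J}$.

*Other patches outside $\mathcal M_i$.* These have $\eta_Q^i\le2\kappa^2\delta$, and there are $\preceq N\kappa^{-2}$ of them. By the Cauchy–Schwarz inequality and Lemma 6.1(3), they contribute
$$\preceq\kappa^2\delta\,(N\kappa^{-2})^{1/2}R=\kappa R^2.$$

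*Patches in $\mathcal M_i$.* They contribute $\preceq\vartheta^{-1}R\,\|W\|_{\ell_2(\mathcal M_i)}$. The sets $\mathcal M_i$ are pairwise disjoint and avoid $T_1$, and $W$ does not depend on $i$. By Lemma 6.1(3), the mean of this contribution over $i$ is $\preceq\vartheta^{-1}M^{-1/2}R^2$.

Averaging (6.4) and using convexity, we obtain
$$\Big\|\frac1M\sum_iv^i-u\Big\|^2-\|\xi\|^2\preceq\Big(\vartheta+\kappa+\frac{\kappa^{1-q/2}+M^{-1/2}}{\vartheta}\Big)R^2.$$
Choose first $\vartheta^{-1}$, and then $\kappa^{-1}$ and $M$, of the size of sufficiently large fixed powers of $E$. The left-hand side is then at most $\theta^2R^2/4$. Since $E=2^{o(J)}$, the condition $\kappa\ge2^{-\gamma'J}$ holds for large $C_1$. This proves the error bound.

Finally, (6.5) gives $\#\mathcal M_i\preceq N\vartheta^{-2}\kappa^{-4}$. Thus $\#T\preceq N$ in every round, and the bounds on support and work follow from Section 5.2. ∎

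### 6.2. Computable adaptive method

The outer iteration follows [6, 14]. The routine $\mathbf{COARSE}[\eta,v]$ sorts the entries of $v$ and returns a shortest best $N$-term approximation $w$ with $\|v-w\|\le\eta$. We recall its properties from [5]; see also [14, Proposition 6.10]. If $\|u-v\|\le\eta/4$, then
$$\|u-w\|\le\tfrac54\eta,\qquad\#\operatorname{supp}w\lesssim\|u\|_{\ell_\tau^w}^{1/s}\eta^{-1/s},\qquad\|w\|_{\ell_\tau^w}\lesssim\|u\|_{\ell_\tau^w}.\tag{6.6}$$

Set $\theta=(1-\alpha)/8$ and $\alpha'=\alpha+4\theta<1$. Fix $K$ with $(\alpha')^K\le1/10$. Let $\Pi$ delete all entries of level above $J/2$.

**Algorithm 6.2.** $\mathbf{SOLVE}[\varepsilon]\to u(\varepsilon)$.

1. Set $v=0$ and $\bar\varepsilon=C_0$.
2. While $\bar\varepsilon>\varepsilon$:
   - Set $R=\bar\varepsilon$, and repeat $K$ times:
   $$\nu\leftarrow\Pi\,\mathbf{RES}[\theta R,v],\qquad v\leftarrow\Pi\,\mathbf{PROJECT}[R,v,\nu],\qquad R\leftarrow\alpha'R.$$
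   - Set $v\leftarrow\mathbf{COARSE}[\frac25\bar\varepsilon,v]$ and $\bar\varepsilon\leftarrow\bar\varepsilon/2$.
3. Return $u(\varepsilon)=v$.

**Theorem 6.3.** *Let $u$ solve the obstacle problem (2.1) on $(0,1)^n$ for a bounded, linear and coercive operator $A$. Assume (B.1)–(B.4) with $m\ge t+ns$, and (A.1)–(A.3). Choose the parameters of* **SOLVE** *as above, in dependence on $s$ and the constants in these assumptions. For $0<\varepsilon<1/10$, the deterministic variant (D) returns $u(\varepsilon)$ with $\|u-u(\varepsilon)\|\le\varepsilon$, and:*

1. *$\#\operatorname{supp}u(\varepsilon)\lesssim\|u\|_{\ell_\tau^w}^{1/s}\varepsilon^{-1/s}$.*
2. *$\|u(\varepsilon)\|_{\ell_\tau^w}\lesssim\|u\|_{\ell_\tau^w}$.*
3. *The number of operations, including sorting, is at most*
$$\varepsilon^{-1/s}\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$

*If in addition $t\le n/2$, variant (R) has these properties with probability at least $1-\varepsilon$, with the bound in (3) replaced by $\varepsilon^{-1/s}\log^C(1/\varepsilon)$.*

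*Proof.* All values of $R$ that occur satisfy $\varepsilon\lesssim R\le C_0$. By (3.1), a large $C_1$ ensures that
$$\|(I-\Pi)u\|+\|(I-\Pi)\mu\|\le\theta R.$$

Suppose that an inner step starts with $v=\Pi v$, $\|v-u\|\le R$ and $\#\operatorname{supp}v\preceq N$. Then
$$\|v\|_{\ell_\tau^w}\lesssim\|u\|_{\ell_\tau^w}+(\#\operatorname{supp}v)^sR\preceq1.$$
By (A.2), the cost of **RES** and the support size of $\nu$ are $\preceq N$. If $z$ denotes the error of **RES**, then
$$\xi=\Pi\big((I-A)(v-u)-z\big)-(I-\Pi)(u-\mu).$$
Hence $\|\xi\|\le(\alpha+2\theta)R\le R$. In particular, $\|\nu-\mu\|\le2R$, so (6.1) holds. By Proposition 6.2, the new iterate has error at most
$$\|\xi\|+2\theta R\le\alpha'R,$$
and its support size and cost are $\preceq N$.

After $K$ inner steps, the error is at most $\bar\varepsilon/10$. By (6.6), coarsening yields an error of at most $\bar\varepsilon/2$ and restores the bounds (1) and (2), with $\bar\varepsilon$ in place of $\varepsilon$. The exponents hidden in $\preceq$ can therefore grow only during $K$ consecutive steps, so they are uniformly bounded. In particular, a single constant $C_1$ suffices for the whole run. Induction gives the error bound, (1) and (2).

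Summing the work over the geometrically decreasing values of $\bar\varepsilon$ gives $E^C\varepsilon^{-1/s}$, which is the stated bound in each variant. In variant (R) there are $J^{O(1)}$ solves. Each fails with conditional probability at most $2^{-2J}$, given that the earlier ones succeeded. For large $C_1$, the total failure probability is at most $\varepsilon$. ∎

## 7. Conclusions and Outlook

For the obstacle problems covered by Theorem 6.3, the exponent $1.75/s$ of [14] is reduced to $1/s+o(1)$. If the best $N$-term error of $u$ is of exact order $N^{-s}$, writing the output already takes $\gtrsim\varepsilon^{-1/s}$ operations, so the exponent is optimal. Condition (A.3) imposes no limit on $s$ in the following cases, among others:

- operators of any positive order for $n=1$;
- operators of order at least one for $n=2$;
- second order operators for $n\le3$;
- fourth order operators for $n\le4$.

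We have not obtained exactly linear complexity. The range $1<t<n/2$, constraints on derivatives, and a method that does not need to know $s$ are also left open. Because of the final coarsening, $u(\varepsilon)$ is close to $\mathcal K$ but need not belong to it. Finally, quantifier elimination and the nested search lead to large constants, and we make no claim about practical efficiency. Variant (R), which needs only small local convex programs, is the more natural starting point for an implementation.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[2] D. Braess, C. Carstensen, and R. H. W. Hoppe, *Convergence analysis of a conforming adaptive finite element method for an obstacle problem*, Numer. Math., 107 (2007), pp. 455–471.

[3] C. Carstensen and J. Hu, *An optimal adaptive finite element method for an obstacle problem*, Comput. Methods Appl. Math., 15 (2015), pp. 259–277.

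[4] L. Chen, R. Peng, and D. Wang, *$\ell_2$-norm flow diffusion in near-linear time*, arXiv:2105.14629.

[5] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: convergence rates*, Math. Comp., 70 (2001), pp. 27–75.

[6] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods II – beyond the elliptic case*, Found. Comput. Math., 2 (2002), pp. 203–245.

[7] W. Dahmen, A. Kunoth, and K. Urban, *Biorthogonal spline wavelets on the interval – stability and moment conditions*, Appl. Comput. Harmon. Anal., 6 (1999), pp. 132–196.

[8] W. Dahmen and R. Schneider, *Wavelets with complementary boundary conditions – function spaces on the cube*, Results Math., 34 (1998), pp. 255–293.

[9] R. S. Falk, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp., 28 (1974), pp. 963–971.

[10] M. Feischl, M. Page, and D. Praetorius, *Convergence of adaptive FEM for some elliptic obstacle problem with inhomogeneous Dirichlet data*, Int. J. Numer. Anal. Model., 11 (2014), pp. 229–253.

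[11] M. Hegland and D. Roberts, *Solving variational inequalities using wavelet methods*, ANZIAM J., 52 (2011), pp. C949–C966.

[12] J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math., 20 (1967), pp. 493–519.

[13] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[14] M. Rometsch and K. Urban, *Adaptive wavelet methods for elliptic variational inequalities I: analysis*, preprint, Ulm University, 2010.

[15] S. Shalev-Shwartz and T. Zhang, *Stochastic dual coordinate ascent methods for regularized loss minimization*, J. Mach. Learn. Res., 14 (2013), pp. 567–599.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, 2004.
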